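# On the rank of bounded integer polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornuéjols and Li showed that the largest mixed integer (split) rank of a polytope in $[0,1]^n$ is $n$. The largest Chvátal rank there is now known to be $\Theta(n^2)$. Do mixed integer cuts keep this advantage when the variables take more than two values? We show that, for pure integer programs, it disappears with three values: in $[0,2]^n$ both maximum ranks are $\Theta(n^2)$. The lower bound holds for a polytope with $2n+1$ inequalities, and it survives the addition of a semidefinite closure. More generally, for $2\le K\le\sqrt n$, both maximum ranks in $[0,K]^n$ equal $n^2K^2$ up to a power of $\log n$.

**Key words.** split cut – Chvátal cut – rank – bounded integer program – Diophantine approximation

## 1. Introduction

Let $P\subseteq R^n$ be a rational polytope and let $P_I=Conv(P\cap Z^n)$. All variables in this paper are integer variables. The *split closure* of $P$ is

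$$P^1=\bigcap_{(\pi,\pi_0)\in Z^{n+1}}Conv\big(P\setminus\{x\mid \pi_0<\pi x<\pi_0+1\}\big).$$

It is a rational polytope [9], and it coincides with the closure under Gomory's mixed integer cuts [10], [15]. The *Chvátal closure* $P^{(1)}$ is defined by the inequalities $\pi x\le\lfloor\max_P\pi x\rfloor$ for $\pi\in Z^n$. Iterating the two operations $t$ times gives polytopes $P^t\subseteq P^{(t)}$. The *split rank* and the *Chvátal rank* of $P$ are the numbers of rounds that they need to reach $P_I$. Let $r_S(n,K)$ and $r_C(n,K)$ be the suprema of these ranks over all rational polytopes in $[0,K]^n$, where $K$ is a positive integer. Clearly $r_S\le r_C$.

The case $K=1$ is settled. Cornuéjols and Li [10] proved $r_S(n,1)=n$, with the upper bound coming from Balas [1]. Eisenbrand and Schulz [13] proved $r_C(n,1)=O(n^2\log n)$, Rothvoß and Sanità [16] gave a quadratic lower bound, and Del Pia [12] removed the logarithm. So on binary variables, mixed integer cuts save a factor of order $n$ in the worst case.

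Less is known for general integer variables. The split rank is at most two in the plane [3], and it can grow logarithmically with $K$ in dimension three [7]. Bhardwaj and Narayanan [4] recently bounded it by a polynomial in the input length, a quantity that $n$ and $K$ do not control. We know of no earlier superlinear lower bound on $r_S(n,K)$ for fixed $K$, and of no earlier upper bound polynomial in $n$ and $K$. We prove two results.

**Theorem 1.** *Both $r_S(n,2)$ and $r_C(n,2)$ are $\Theta(n^2)$. The lower bound holds for a polytope defined by $2n+1$ inequalities whose coefficients have $O(n)$ bits each.*

**Theorem 2.** *There are absolute constants $C_1,C_2>0$ such that, for all large $n$ and all $2\le K\le\sqrt n$,*

$$C_1\frac{n^2K^2}{\log^{10}n}\ \le\ r_S(n,K)\ \le\ r_C(n,K)\ \le\ C_2\,n^2K^2\log n .$$

Thus the linear bound of [10] is special to binary variables. Throughout this range of $K$, the worst-case advantage of mixed integer cuts over Chvátal cuts is at most polylogarithmic.

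## 2. Split cuts and Chvátal cuts

This section collects some standard facts and proves the upper bounds. We write $|x|$ for the Euclidean norm and $e_i$ for the unit vectors.

**(F1)** If, for every $\pi\in Z^n$, the point $x$ is a convex combination of points $x'\in P$ with $\pi x'\in Z$, then $x\in P^1$. This is immediate from the definition. The lower bound of [10] rests on it, following the method of [6].

**(F2)** If $G$ is a face of $P$, then $G^{(1)}=G\cap P^{(1)}$ [17, Chapter 23].

**(F3)** If $P\subseteq[0,K]^n$ and $P_I\neq\emptyset$, then $P_I$ is defined by integer inequalities $cx\le\beta$ with $\|c\|_\infty\le(nK)^n$. This follows from Cramer's rule.

As in [13], we derive each inequality from coarser approximations of it. For general $K$ we carry along the convex function

$$\Phi(x)=\max_{z\in Z^n}\,(2zx-|z|^2).$$

It satisfies $0\le\Phi(x)\le|x|^2$, with $\Phi(z)=|z|^2$ for $z\in Z^n$.

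**Lemma 1.** *Let $Q$ be a rational polytope and $(c,\beta)\in Z^{n+1}$. Suppose that $cx+\Phi(x)$ is at most $\beta+1$ on $Q$ and at most $\beta$ on $Q\cap Z^n$. Then it is at most $\beta$ on $Q^{(2)}$.*

*Proof.* For $z\in Z^n$, put $f_z(x)=cx+2zx-|z|^2$. Averaging the valid inequalities $f_z\le\beta+1$ and $f_{z\pm e_i}\le\beta+1$ gives $f_z(x)\pm(x_i-z_i)\le\beta+\frac32$. Hence, on $Q^{(1)}$,

$$f_z(x)+|x_i-z_i|\le\beta+1\qquad(i=1,\dots,n).$$

A point of $Q^{(1)}$ with $f_z(x)=\beta+1$ would therefore equal $z$, which the hypothesis excludes. So $f_z<\beta+1$ on $Q^{(1)}$, and $f_z\le\beta$ on $Q^{(2)}$. □

**Theorem 3.** *For all $n\ge2$ and $K\ge1$, $r_C(n,K)=O(n^2K^2\log(nK))$.*

*Proof.* On the box, $0\le\Phi\le nK^2$. If $P_I=\emptyset$, Lemma 1 with $c=0$ yields $\Phi\le-1$, and thus the empty set, after $2nK^2+2$ rounds.

Otherwise let $\mu(c)=\max\{cz+|z|^2\mid z\in P\cap Z^n\}$. Say that $c\in Z^n$ is *reached* once $cx+\Phi(x)\le\mu(c)$ holds on the current closure. By Lemma 1, the zero vector is reached after $2nK^2$ rounds.

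Write $c=2c'+e$, where $c'$ is $c/2$ rounded toward zero. Suppose that $c'$ is reached, and let $z$ attain $\mu(c')$. On the current closure,

$$cx+\Phi(x)\le2\mu(c')+ex=cz+2|z|^2+e(x-z)\le\mu(c)+2nK^2 .$$

So $c$ is reached $4nK^2$ rounds later. It follows that every $c\neq 0$ is reached within $4nK^2(\log_2\|c\|_\infty+2)$ rounds.

Now take an inequality $cx\le\beta$ from (F3). Once $(nK^2+1)c$ is reached, we have $(nK^2+1)cx\le(nK^2+1)\beta+nK^2$. Thus $cx<\beta+1$, and one more round gives $cx\le\beta$. □

For $K=2$ the logarithm can be removed. We adapt the induction over faces from [13] and combine it with a Dirichlet-type lemma. The use of Dirichlet's theorem was suggested in [16], and the corresponding bound for $K=1$ is Del Pia's [12]. We claim no novelty for the lemma.

**Lemma 2.** *For $c\in R^n$ and $j\ge1$, let $\delta_j$ be the least $\ell_1$ distance from $\theta c$ to $Z^n$ over $\theta\in[2^{-j},2^{1-j}]$. Then $\sum_j\delta_j\le3n^2$.*

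*Proof.* Fix $0<t<n$. Let $A_j$ be the image in $R^n/Z^n$ of

$$\{\theta c+u\mid 0\le\theta\le2^{-j},\ \|u\|_\infty\le t/(2n)\}.$$

These sets decrease with $j$, and their volumes lie in $[(t/n)^n,1]$. The set $A_{j-1}$ contains both $A_{j+1}$ and $A_{j+1}+\frac32 2^{-j}c$. If these two meet, then $\delta_j\le t$. So $\delta_j>t$ implies $vol(A_{j-1})\ge2\,vol(A_{j+1})$. This can happen for at most $n\log_2(n/t)$ indices $j$ of each parity. Integrating over $t$ gives $\sum_j\delta_j\le2n^2/\ln2$. □

**Theorem 4.** $r_C(n,2)\le60n^2+O(n\log n)$.

*Proof.* The case $P_I=\emptyset$ was treated above. Call a list of integer inequalities $w_jx\le\beta_j$, $j=1,\dots,\ell$, a *chain* if they are valid for $P_I$ and each $w_jx\le\beta_j+1$ follows from the box and the earlier inequalities.

We claim that the first $j$ inequalities of a chain hold on $G\cap P^{(2j+2d)}$ for every $d$-dimensional face $G$ of the box. This is clear if $j=0$ or $d=0$. Otherwise let $Q=G\cap P^{(2j+2d-2)}$. By induction, $w_jx\le\beta_j+1$ holds on $Q$, and the face $E$ of $Q$ where it is tight misses every facet of $G$. So $0<x_i<2$ on $E$ for each coordinate that is free in $G$, and $E^{(1)}$ contains at most the center of $G$. This center is an integer point, so it is not in $E$. Therefore $E^{(1)}=\emptyset$. By (F2), $w_jx<\beta_j+1$ on $Q^{(1)}$, and $w_jx\le\beta_j$ on $Q^{(2)}=G\cap P^{(2j+2d)}$. This proves the claim, so a chain of length $\ell$ holds after $2(\ell+n)$ rounds.

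It remains to build a short chain for each $c$ in (F3). Let $\beta(w)=\max_{P_I}wx$ and $J=\lceil n\log_2(2n)\rceil+3$. For $1\le j\le J$, let $\theta_j$ and $c_j\in Z^n$ attain $\delta_j$. Put $c_0=c$, $\theta_0=1$ and $\delta_0=0$. Then $c_J=0$, and

$$c_{j-1}=(\theta_{j-1}/\theta_j)\,c_j+u_j\quad\text{with}\quad\|u_j\|_1\le\delta_{j-1}+4\delta_j .$$

On the box, $c_jx\le\beta(c_j)$ implies $c_{j-1}x\le\beta(c_{j-1})+2\|u_j\|_1$. For $j=J,\dots,1$, list the inequalities $c_{j-1}x\le\beta(c_{j-1})+t$ with $t=\lfloor2\|u_j\|_1\rfloor,\dots,0$. This is a chain ending in $cx\le\beta(c)$. By Lemma 2, its length is at most $J+30n^2$. □

## 3. A knapsack hyperplane

Both lower bounds use a pyramid over an integral polytope, as does the infinite rank example of Cook, Kannan and Schrijver [9]. As in [16], a random normal vector prevents good simultaneous Diophantine approximation.

We work in $[-k,k]^n$, where $1\le k\le\sqrt n/\ln n$ is an integer. From now on $n$ is large, uniformly in $k$. Set

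$$m=\lfloor n/4\rfloor,\quad q=2k+1,\quad s=\Big\lfloor\frac{m}{100\ln q}\Big\rfloor,\quad b=\lceil m/s\rceil,\quad h=\frac k{2b},\quad \eta=\frac1{48q},$$

$$y_0=q^{6s-m},\qquad y_1=q^{5s-m},\qquad\Lambda=q^{m-4s}.$$

Note that $e^{m/200}\le q^s\le e^{m/100}$ and $b=O(\ln q)$.

Write points of $R^n$ as $(v,w)\in R^m\times R^{n-m}$. Given $a\in[0,1)^m$, define

$$\alpha=(a,-\mathbf 1),\qquad H=\{x\mid\alpha x=0\},\qquad p(y)=\Big(0,\,-\frac y{n-m}\mathbf 1\Big).$$

Thus $\alpha p(y)=y$.

**Lemma 3.** *There are a rational $a\in[0,1)^m$, with entries of $O(n)$ bits, and an integral polytope $F=-F\subseteq H\cap[-k,k]^n$, such that:*

*(A) $F$ contains $H\cap[-h,h]^n$;*

*(B) every integer point of $Conv(F\cup\{p(y_0)\})$ lies in $H$;*

*(C) for every real $\lambda$ with $\frac12\le|\lambda|\le\Lambda$, at least $2s$ of the numbers $\lambda a_i$ are at distance at least $\eta$ from $Z$.*

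*Proof.* Choose a prime $N\in[q^{m-3s},2q^{m-3s}]$, and draw the $a_i$ independently and uniformly from $\{0,\frac1N,\dots,\frac{N-1}N\}$. Let $\Omega=\{-k,\dots,k\}^m$. Since $N>2k^2$, linearly independent $u,v\in\Omega$ are also independent modulo $N$. For such a pair, $au$ and $av$ are independent and uniform on $\frac1NZ/Z$.

Cover $\{1,\dots,m\}$ by $b$ sets of size $s$. For each such set $B$ and each $\sigma\in\{\pm1\}^B$, call $\{v\in\Omega\mid v_B=k\sigma\}$ a *class*. There are $b2^s$ classes, each of size $q^{m-s}$. Let $V$ consist of the vectors $v$ that lie in some class and satisfy $av\in Z$. Put

$$F=Conv\{(v,w)\in H\mid v\in V,\ w\in\{-k,\dots,k\}^{n-m}\}.$$

We show that each of the three properties holds with probability $1-o(1)$.

(A) Fix a class, and let $\kappa=q^{m-s}/N\ge q^{2s}/2$. Within the class, the events $av\in Z$ are pairwise independent. The number of members that lie in $V$ has mean $\kappa$ and variance at most $\kappa$. For $i\notin B$, the sum of their $i$th coordinates has mean $0$ and variance at most $k^2\kappa$. By Chebyshev's inequality, except with probability $(4+16mb^2)/\kappa$, there are at least $\kappa/2$ such members and all these sums are at most $h\kappa/2$ in absolute value. Their average is then within $\ell_\infty$ distance $h$ of the vector that equals $k\sigma$ on $B$ and $0$ elsewhere. With probability $1-o(1)$ this holds for every class.

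The convex hull of these $b2^s$ vectors contains $[-k/b,k/b]^m$. Hence $Conv(V)+[-h,h]^m\supseteq[-2h,2h]^m$. Comparing support functions gives $Conv(V)\supseteq[-h,h]^m$.

Now let $(u,w)\in H\cap[-h,h]^n$, and write $u$ as a convex combination of vectors $v\in V$. Put $w^v=w+\frac{av-au}{n-m}\mathbf 1$. Then $(v,w^v)\in H$ and $\|w^v\|_\infty\le h+(k+h)/3\le k$. The slice of $[-k,k]^{n-m}$ with integer coordinate sum $av$ is an integral polytope, so $(v,w^v)\in F$. The same convex combination gives $(u,w)\in F$.

(B) Let $(u,w)\notin H$ be an integer point of the pyramid. Then $u\in Conv(V)$, and the fractional part of $au$ lies in $(0,y_0]$. Some $v\in V$ satisfies $uv\ge|u|^2$. If $u$ were a multiple of $v$, the denominator of $au$ would divide both $k$ and $N$, which would force $au\in Z$. So $u$ and $v$ are independent. For a given independent pair, the two conditions on $au$ and $av$ hold with probability at most $y_0/N$.

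We count the pairs. Fix $u\in\Omega$ and let $v$ be uniform in a class. The coordinates in $B$ contribute at most $k^2s$ to $uv$, so Markov's inequality and Hoeffding's lemma give

$$\Pr(uv\ge|u|^2)\le e^{-|u|^2/k^2}\,\mathbb E\,e^{uv/k^2}\le e^{s-|u|^2/(2k^2)}.$$

We have $e^{-t}\le1-3t/4$ on $[0,\frac12]$, and the mean of $u_i^2$ over $\Omega$ is at least $k^2/3$. Hence $\sum_{u\in\Omega}e^{-|u|^2/(2k^2)}\le q^me^{-m/8}$. So (B) fails with probability at most

$$b2^s\,q^{m-s}\,e^s\,q^me^{-m/8}\,\frac{y_0}N\ \le\ b\,q^{10s}e^{-m/8}=o(1).$$

(C) We may assume $\lambda>0$. Take a grid of spacing $\eta$ in $[\frac12,\Lambda]$. Since $0\le a_i<1$, it suffices to prove (C) at the grid points with $2\eta$ in place of $\eta$.

Write $a_i=\lfloor NU_i\rfloor/N$, with $U_i$ uniform on $[0,1)$. As $\Lambda/N\le\eta$,

$$\Pr(dist(\lambda a_i,Z)\le2\eta)\le\Pr(dist(\lambda U_i,Z)\le3\eta)\le\frac{6\eta\lceil\lambda\rceil}{\lambda}\le\frac1{4q}.$$

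So (C) fails with probability at most $(48q\Lambda+1)\,2^m(4q)^{-(m-2s)}=o(1)$. □

## 4. Proof of Theorem 1

The upper bound is Theorem 4. For the lower bound, apply Lemma 3 with $k=1$, and let

$$P=Conv\big((H\cap[-1,1]^n)\cup\{p(y_0)\}\big).$$

This pyramid is defined by $\alpha x\ge0$ and the $2n$ inequalities

$$\pm x_i+\big(1\mp p_i(y_0)\big)\frac{\alpha x}{y_0}\le1\qquad(i=1,\dots,n).$$

Every point of $P\setminus H$ is interior to $[-1,1]^n$, and the only interior integer point is $0\in H$. Therefore $P_I\subseteq H$.

The apex is very close to an integer point in the relative interior of the base. This cannot happen in the 0,1 cube, and it is what makes splits with small coefficients ineffective.

Put $\theta=9/(h^2\eta^2s)$. Since $k=1$, we have $\theta=\Theta(1/n)$. Fix $y\in[y_1,y_0]$ and $\pi\in Z^n\setminus\{0\}$, and define

$$\lambda=\pi p(1),\qquad\tau=\pi p(y)=\lambda y,\qquad u=\pi-\lambda\alpha .$$

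According as $|\lambda|>\Lambda$, $\frac12\le|\lambda|\le\Lambda$ or $|\lambda|<\frac12$, one of the following holds:

(a) $|\tau|\ge q^s$;

(b) at least $2s$ entries of $u$ have absolute value at least $\eta$;

(c) $|\tau|\le y_0$ and $|u|\ge\frac12$.

For $\xi\in\{\pm h/3\}^n$, let $f(\xi)=\xi-p(\alpha\xi)$. This point lies in $H$, and its entries are at most $7h/9$ in absolute value. So (A) gives

$$f(\xi)\in F\qquad\text{and}\qquad\pi f(\xi)=u\xi.\qquad(1)$$

**Lemma 4.** *Let $k=1$ and $y\in[y_1,y_0]$. If a compact convex set $Q$ contains $F$ and $p(y)$, then $Q^1$ contains $p((1-\theta)y)$.*

*Proof.* Write $p=p(y)$ and $x=(1-\theta)p$. We verify (F1) for a given $\pi\ne0$. It is enough to find a segment in $Q$, with midpoint $x$, on each half of which $\pi$ varies by at least $1$.

In case (a), take the segment from $(1-2\theta)p$ to $p$.

In case (b), choose $\xi$ with the signs of $u$, and take the segment with ends $x\pm\theta f(\xi)$. By (1), $\theta\,\pi f(\xi)\ge2\theta s\eta h/3\ge1$.

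In case (c) we argue directly. By (1), $\pi$ does not vanish on $F$. Since $F$ is integral and symmetric, some $v\in F$ has $\pi v=-sign(\tau)$. The point $p'=(p+|\tau|v)/(1+|\tau|)$ lies in $Q$ and has $\pi p'=0$. The point $-v$ is a convex combination of integer points of $Q$. Moreover,

$$\frac p{1+2|\tau|}=\frac{(1+|\tau|)\,p'+|\tau|\,(-v)}{1+2|\tau|}.$$

As $2|\tau|\le2y_0\le\theta$, the point $x$ lies between this point and $0\in Q\cap Z^n$. □

Every closure of $P$ contains $F$, because $F$ is integral. By Lemma 4, $P^t$ contains $p((1-\theta)^ty_0)\notin H$ for all $t\le s\ln3/(2\theta)$. This bound is $\Omega(n^2)$. Translating $P$ by $\mathbf 1$ proves Theorem 1.

## 5. Proof of Theorem 2

The upper bound is Theorem 3. For the lower bound we must show that dividing the height of the pyramid by four takes about $nk^2$ rounds.

We answer each split by short moves that are almost tangent to a convex potential, so that the potential grows slowly. A split that is nearly normal to the level set allows no such move. The next lemma shows that all these troublesome splits lie in a subspace of logarithmic dimension. We can therefore keep them at integer values at all times.

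We use two theorems on a lattice $\mathcal L$ of rank $t$ in a Euclidean space, whose shortest nonzero vector has length $\lambda_1$. Minkowski's theorem gives $\det\mathcal L\ge(\lambda_1/\sqrt t)^t$. Banaszczyk's theorem [2] says that the dual lattice has covering radius at most $t/(2\lambda_1)$.

**Lemma 5.** *Let $\|\cdot\|$ be a Euclidean norm on $R^I$ whose dual norm satisfies $\|\pi\|_*\ge\frac12$ for all $\pi\in Z^I\setminus\{0\}$. Let $r\ge1$ be an integer, let $\|\gamma\|_*\le2^{r-1}$, and put $D=4(r+1)\sqrt r$. There is a set $M\subseteq Z^I$ of fewer than $r$ vectors, empty if $\|\gamma\|_*\le1$, with the following property.*

*Suppose that $\pi x\in Z$ for all $\pi\in M$, and let $\Pi\subseteq Z^I$ have at most $r+1$ elements. Then $x$ is a convex combination of points $x+\Delta$ such that*

$$\|\Delta\|\le D,\qquad|\gamma\Delta|\le D,\qquad\pi(x+\Delta)\in Z\ \text{ for all }\pi\in\Pi .$$

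*Proof.* Measure lengths in the new norm $(\|\Delta\|^2+(\gamma\Delta)^2)^{1/2}$ and its dual. Compared with $\|\cdot\|_*$, the new dual norm contracts one direction by the factor $(1+\|\gamma\|_*^2)^{1/2}\le2^r$ and preserves its orthogonal complement.

Let $\rho=1/(4\sqrt r)$. Choose linearly independent integer vectors one at a time, each at distance less than $\rho$ from the span of the earlier ones, for as long as possible. If $\|\gamma\|_*\le1$, no vector can be chosen.

Suppose that $r$ vectors were chosen. The lattice they generate would have determinant less than $\rho^r$. But its determinant for $\|\cdot\|_*$ is at least $(2\rho)^r$ by Minkowski's theorem, and the contraction divides this by at most $2^r$. So fewer than $r$ vectors are chosen. Let $S$ be their span, and let $M$ be a basis of $S\cap Z^I$. Every integer vector outside $S$ is at distance at least $\rho$ from $S$. Equivalently, its restriction to $U=\{\Delta\mid\pi\Delta=0\ \text{for all }\pi\in S\}$ has norm at least $\rho$.

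Extend $M$ by vectors $\sigma_1,\dots,\sigma_t$ to a basis of $span(M\cup\Pi)\cap Z^I$. Here $t\le r+1$, and we may assume $t\ge1$. Let $U_0$ be the orthogonal complement, in $U$, of the common kernel of the $\sigma_j$. The restrictions of the $\sigma_j$ to $U_0$ generate a lattice of rank $t$ with $\lambda_1\ge\rho$. The set

$$X=\{\Delta\in U_0\mid\sigma_j(x+\Delta)\in Z,\ j=1,\dots,t\}$$

is a translate of its dual lattice. By Banaszczyk's theorem, $X$ meets every closed ball of radius $D/2$ in $U_0$.

It follows that $0$ is in the convex hull of the points of $X$ of length at most $D$. Otherwise some unit vector $d\in U_0$ would have negative inner product with all of them, and the ball of radius $D/2$ about $(D/2)d$ would miss $X$. These points have the required properties. □

Now assume $\ln^4n\le k\le\sqrt n/\ln n$, and take $a$ and $F$ from Lemma 3. Set

$$r=\lceil3\log_2n\rceil,\qquad D=4(r+1)\sqrt r,\qquad L=\frac h{8\ln n},\qquad T=\Big\lfloor\frac{sL^2}{100D^2}\Big\rfloor .$$

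For large $n$ we have $4D\le L\le\sqrt n$, $s\eta^2\ge\frac14$ and $T=\Omega(nk^2/\ln^8n)$.

**Lemma 6.** *Let $y\in[y_1,y_0]$. If a rational polytope $Q$ contains $F$ and $p(y)$, then $Q^T$ contains $p(y/4)$.*

*Proof.* Let $g=(4n/y)\alpha$ and $\nu(x)=gx-n$, so that $\nu(p(y/4))=0$. We first observe that

$$\|x\|_\infty\le h/4\ \text{ and }\ |\nu(x)|\le n\quad\text{imply}\quad x\in Q.\qquad(2)$$

Indeed, $\zeta=\alpha x/y$ then lies in $[0,\frac12]$. The point $(x-\zeta p(y))/(1-\zeta)$ lies in $H\cap[-h,h]^n$, and hence in $F$.

*The norm.* Put $\|\Delta\|^2=|\Delta|^2+(g\Delta)^2$. View $R^I$ as a coordinate subspace of $R^n$. We claim that Lemma 5 applies to this norm whenever $|I|\ge n-s$.

The dual norm is given by $\|\pi\|_*^2=\min_\mu(|\pi-\mu g_I|^2+\mu^2)$. Suppose that it is less than $\frac12$ for some $\pi\in Z^I\setminus\{0\}$. Then $|\pi-\lambda\alpha_I|<\frac12$ for some $\lambda$ with $|\lambda|\le2n/y\le\Lambda$. If $|\lambda|<\frac12$, any nonzero entry of $\pi$ contradicts this. Otherwise (C) gives $|\pi-\lambda\alpha_I|^2\ge s\eta^2\ge\frac14$, again a contradiction. This proves the claim. For each admissible pair $I,\gamma$, fix a set $M(I,\gamma)$ as in Lemma 5.

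*Positions.* Define the potential

$$\Psi_I(x)=\tfrac12\nu(x)^2+L^2\sum_{i\in I}\big(\cosh(x_i/L)-1\big).$$

For $0\le t\le T$, a *position of age $t$* is a triple $(x,\bar x,I)$ such that:

(i) $x_i\in Z$ and $|x_i|\le h/4$ for all $i\notin I$;

(ii) $\Psi_I(x)+(n-|I|)L^2\le1+44D^2t$;

(iii) $\|x-\bar x\|\le D$, the restriction $\gamma$ of $\nabla\Psi_I(\bar x)$ to $R^I$ has $\|\gamma\|_*\le2^{r-1}$, and $\pi x\in Z$ for all $\pi\in M(I,\gamma)$.

Here $\bar x$ will be the previous point, and the coordinates outside $I$ will never move again.

The right side of (ii) is at most $sL^2/2$. So every position satisfies

$$n-|I|\le s/2,\qquad|\nu(x)|\le n,\qquad\cosh(x_i/L)\le n/2\quad(i\in I).\qquad(3)$$

In particular $|x_i|\le L\ln n=h/8$ for $i\in I$, and (2) gives $x\in Q$. It also follows from (3) that, for all $I'\subseteq I$ and all $\Delta$,

$$|\nabla\Psi_{I'}(x)\Delta|\le2n^2\|\Delta\|\le2^{r-1}\|\Delta\|.\qquad(4)$$

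Taking $x=\bar x=p(y/4)$ and $I=\{1,\dots,n\}$ gives a position of age $0$. Indeed, the potential and its gradient are exponentially small there, so $M(I,\gamma)$ is empty.

*One round.* Let $(x,\bar x,I)$ have age $t<T$, and let $\pi\in Z^n$. We express $x$ as a convex combination of points $x'$, each of which has $\pi x'\in Z$ and belongs to a position $(x',x,I')$ of age $t+1$.

Choose $j\in I$ with $|x_j|$ largest, and put $W=\cosh(x_j/L)$. Let $I'=I\setminus\{j\}$ if $|x_j|\ge3L$, and $I'=I$ otherwise. Let $\gamma'$ be the restriction of $\nabla\Psi_{I'}(x)$ to $R^{I'}$. By (3) and (4), the set $M(I',\gamma')$ is defined. Apply Lemma 5 in $R^I$, with $\gamma$ as in (iii), to

$$\Pi=M(I',\gamma')\cup\{\pi_I,\ e_j\}.$$

Let $x'=x+\Delta$ be any of the resulting points. By (i), $\pi x'\in Z$. Condition (iii) holds for $(x',x,I')$ by construction. So does (i), since $x'_j\in Z$ and $|x'_j|\le h/8+D\le h/4$.

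It remains to check (ii). Since $D\le L/4$, the Hessian of $\Psi_I$ is at most $2W\|\cdot\|^2$ within distance $D$ of $x$. Hence

$$\nabla\Psi_I(x)\Delta\le\nabla\Psi_I(\bar x)\Delta+2WD^2\le D+2WD^2,$$

and Taylor's formula gives $\Psi_I(x')\le\Psi_I(x)+4WD^2$.

If $I'=I$, then $W<\cosh3<11$, and the left side of (ii) grows by at most $44D^2$. Otherwise $W\ge10$, and the term dropped from the potential is at least $L^2(W/2-1)$. The left side of (ii) then changes by at most

$$4WD^2-L^2(W/2-1)+L^2\le W(4D^2-0.3L^2)\le0 .$$

So (ii) holds in both cases.

By (F1) and downward induction on $t$, every position of age $t$ has $x\in Q^{T-t}$. The case $t=0$ is the lemma. □

Let $P=Conv(F\cup\{p(y_0)\})\subseteq[-k,k]^n$. By (B), $P_I\subseteq H$. Lemma 6 can be applied $\lfloor\log_4q^s\rfloor=\Omega(n)$ times in succession, and the last point obtained is still outside $H$. Therefore

$$r_S(n,2k)=\Omega(n^2k^2/\ln^8n).\qquad(5)$$

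Given $2\le K\le\sqrt n$, take $k=\min\{\lfloor K/2\rfloor,\lfloor\sqrt n/\ln n\rfloor\}$. If $k<\ln^4n$, then $K\le3\ln^4n$, and the required bound follows from Theorem 1. Otherwise it follows from (5), since $k\ge K/(3\ln n)$. This proves Theorem 2.

## 6. Concluding remarks

Table 1 collects the bounds. The notation $\tilde\Theta$ hides powers of $\log n$.

| Box | Split rank | Chvátal rank |
|---|---|---|
| $[0,1]^n$ | $n$ [10] | $\Theta(n^2)$ [12], [16] |
| $[0,2]^n$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| $[0,K]^n$, $2\le K\le\sqrt n$ | $\tilde\Theta(n^2K^2)$ | $\tilde\Theta(n^2K^2)$ |

**Table 1.** Worst-case ranks of pure integer programs

Replacing each variable by its binary digits gives a 0,1 program whose split rank is at most $n\lceil\log_2(K+1)\rceil$. For the polytope of Section 4, this lowers the rank from $\Omega(n^2)$ to at most $2n$. At $K=\lfloor\sqrt n\rfloor$, it lowers a nearly cubic rank to a nearly linear one. Other effects of binarization on split cuts are studied in [11].

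In the 0,1 cube, combining Chvátal cuts [8] or split cuts [10] with the semidefinite closure leaves the worst-case rank at $n$. Theorem 1 is similarly robust. For a compact convex set $Q$, consider the following quadratic inequalities:

- $\ell_1(x)\ell_2(x)\ge0$, for all affine functions $\ell_1,\ell_2$ that are nonnegative on $Q$;
- the split inequalities $(\pi x-\pi_0)(\pi x-\pi_0-1)\ge0$ of [5], for all $(\pi,\pi_0)\in Z^{n+1}$.

Let $S_+(Q)$ be the set of $x$ for which some $X\succeq xx^T$ satisfies all of them, after each product $x_ix_j$ is replaced by $X_{ij}$. For $Q\subseteq[0,1]^n$, this set is contained in the semidefinite closure of Lovász and Schrijver [14].

**Theorem 5.** *The maximum rank of a rational polytope in $[0,2]^n$ under the operation $Q\mapsto Q^1\cap S_+(Q)$ is $\Theta(n^2)$.*

*Proof.* The upper bound follows from Theorem 4. For the lower bound it suffices to show, in the setting of Lemma 4, that $x=(1-\theta)p(y)$ lies in $S_+(Q)$.

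Let the random point $Y$ equal $p(y)$ with probability $1-\theta$, and otherwise equal $f(\xi)$ with $\xi$ uniform in $\{\pm h/3\}^n$. Then $\mathbb EY=x$. Take $X=\mathbb E\,YY^T$. Since $Y\in Q$, only the split inequalities need checking. They hold for $\pi\ne0$ as soon as $Var(\pi Y)\ge\min\{\frac14,|\pi x|\}$. By (1),

$$Var(\pi Y)=\theta(1-\theta)\tau^2+\theta h^2|u|^2/9 .$$

This is at least $1$ in cases (a) and (b). In case (c), it is at least $\theta h^2/36\ge y_0\ge|\pi x|$. □

For $K\ge3$, our bounds differ by logarithmic factors. For $K>\sqrt n$, Theorem 3 still applies, but we prove no matching lower bound. We also do not know whether the operation of Theorem 5 can avoid the factor $K^2$.
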